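# Existence and Nonexistence of Stabile Differential Equations for the Largest-Eigenvalue CDF of a Correlated Complex Wishart Matrix with Rank-1 Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The holonomic gradient method (HGM) evaluates the cumulative distribution function (CDF) of the largest eigenvalue of a complex Wishart matrix by integrating a linear ordinary differential equation (LODE) from an inexact initial value. Reliability calls for a *stabile* LODE, one in which no solution outgrows the wanted one. Such LODEs are known for uncorrelated Rician fading, and gauge transformations have been expected to provide them in general. We ask whether they still exist under antenna correlation. We allow any antenna numbers and any Rician factor $K>0$. We assume a transmit correlation matrix with distinct eigenvalues and a rank-1 mean whose transmit direction is orthogonal to none of its eigenvectors. From the complex critical values of partial eigenvalue sums of a matrix pencil we define a number $\nu$, independent of $K$. If $\nu<0$ and a genericity condition holds, the minimal LODE of the CDF is stabile. If $\nu>0$, every algebraic differential equation for the CDF with Liouvillian coefficients, linear or not, has solutions that start arbitrarily close to the CDF and grow at exponential rate at least $\nu$. With at least three transmit and two receive antennas, the second case occurs for every such correlation matrix, on a nonempty open set of line-of-sight directions.

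## I. Introduction

### A. Background and Question

In a multiple-input multiple-output (MIMO) link with channel matrix $\mathbf H$, the signal-to-noise ratio of maximal-ratio combining (MRC) is proportional to the largest eigenvalue of $\mathbf H^{\sf H}\mathbf H$. The outage probability is therefore a value of the CDF $F(x)$ of that eigenvalue [2]. HGM computes such a CDF by integrating a differential equation in the threshold $x$ [3].

For uncorrelated Rician fading, Danufane, Ohara, Takayama, and Siriteanu [1] traced the failures of HGM to unwanted solutions that dominate the target function. They called a LODE without such solutions *stabile*, and found stabile LODEs in $x$ for the entries of the determinant that gives $F$. They also stated, without proof, that gauge transformations reduce a nonstabile system to a stabile one in general [1, Th. 7]. They proposed this route for other fading models [1, Remark 7].

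This raises a prior question: **for which channels does the CDF satisfy any stabile differential equation?** One might expect that it always does, since $F$ tends to $1$ and its tail decays exponentially. We show that this expectation fails already for a rank-1 line of sight with transmit correlation.

### B. Previous Work and Its Limitations

The differential systems in [1], and those of Vidunas and Takemura [4], assume identity covariance. Takayama, Yaguchi, and Zhang [5] compared numerical remedies for a given equation whose target solution is not dominant, as happens for the decaying Airy function. Those remedies do not decide whether a better equation exists.

For correlated matrices with rank-1 mean, Dharmawansa and McKay [6] and Dharmawansa *et al.* [7] obtained series for the largest-eigenvalue CDF in special dimensions. We know of no earlier result on the growth of the other solutions of its differential equations.

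Our tools are classical. Contour integrals for rank-1 noncentrality appear, e.g., in [8]. The link between critical values, Fourier–Laplace transforms, and differential Galois groups is developed in [9] and used in [10]. We also use Ramis's density theorem [11, Th. 8.10].

### C. Contribution: A Criterion for the Existence of Stabile LODEs

Items 1–3 concern a rank-1 mean and transmit correlation, under the nondegeneracy assumption (A) of Section II.

1. We define a number $\nu$ from the channel parameters. If $\nu>0$, no LODE with polynomial coefficients is stabile for $F$. If $\nu<0$ and the genericity condition (G) holds, the minimal one is stabile (Theorem 1).
2. If $\nu>0$, exponential error growth survives all gauge transformations built from algebraic functions, exponentials, and integrals. It also survives in nonlinear algebraic differential equations with such coefficients (Theorems 2 and 3).
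3. For three transmit and at least two receive antennas, we give $\nu$ in closed form (Theorem 4). For at least these antenna numbers and any admissible correlation matrix, however close to the identity, suitable line-of-sight directions make $\nu$ arbitrarily large (Theorem 5).
4. We exhibit zero-mean $2\times2$ channels with nonseparable correlation for which no LODE with polynomial coefficients is stabile (Theorem 6).

### D. Notation

- Vectors and matrices are boldface, and $\|\cdot\|$ is the Euclidean or spectral norm.
- For an index set $I$ we write $a_I=\sum_{i\in I}a_i$, and likewise $p_I$ and $\lambda_I$.
- The *growth rate* of a function $y$ is $\operatorname{gr}(y)=\limsup_{x\to+\infty}x^{-1}\log|y(x)|$.
- Differential operators have complex polynomial coefficients unless stated otherwise. A *minimal operator* of a function is a nonzero annihilating operator of least order.

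### E. Paper Organization

Section II sets up the model, and Section III writes the density as a sum of residues. Section IV gives the criterion, and Section V treats gauge transformations. Section VI works out examples. The longer proofs are in the appendices.

## II. Channel Model, Stabile LODEs, Exponents

### A. Channel Model and Matrix Pencil

With $m$ receive and $n$ transmit antennas, the scaled channel matrix is

$$\mathbf X=\sqrt{K+1}\,\mathbf H=\sqrt K\,\mathbf r\mathbf b^{\sf H}+\mathbf G\mathbf R^{1/2}.\tag{1}$$

Here $\mathbf r\in\mathbb C^m$ and $\mathbf b\in\mathbb C^n$ are nonzero, $\mathbf R$ is positive definite, and $\mathbf G$ has independent $\mathcal{CN}(0,1)$ entries. Let $F(x)=\Pr(\|\mathbf X\|^2\le x)$ and $f=F'$. Unless stated otherwise, we assume:

**(A)** $K>0$, the eigenvalues of $\mathbf R$ are distinct, and $\mathbf b$ is orthogonal to no eigenvector of $\mathbf R$.

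Define

$$\mathbf A=\mathbf R^{-1},\qquad \mathbf g=\frac{\mathbf A\mathbf b}{\|\mathbf A\mathbf b\|},\qquad \mathbf A_z=\mathbf A+z\,\mathbf g\mathbf g^{\sf H},\quad z\in\mathbb C.\tag{2}$$

Let $\mathbf A$ have eigenvalues $a_1<\dots<a_n$ and unit eigenvectors $\mathbf v_i$, and put $p_i=|\mathbf v_i^{\sf H}\mathbf g|^2>0$. Let the compression of $\mathbf A$ to $\mathbf g^\perp$ have eigenvalues $0<c_1\le\dots\le c_{n-1}$ and orthonormal eigenvectors $\mathbf e_j$, and put $\eta_j=|\mathbf g^{\sf H}\mathbf A\mathbf e_j|^2$.

By the matrix determinant lemma and a Schur complement, the eigenvalues of $\mathbf A_z$, with multiplicity, are the solutions of $Z(\lambda)=z$, where

$$Z(\lambda)=\Big[\sum_{i=1}^n\frac{p_i}{\lambda-a_i}\Big]^{-1}=\lambda-\mathbf g^{\sf H}\mathbf A\mathbf g-\sum_{j=1}^{n-1}\frac{\eta_j}{\lambda-c_j}.\tag{3}$$

The first form has degree $n$, so the $c_j$ are distinct and all $\eta_j>0$. Three facts follow:

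- For real $z$, the eigenvalues are real and simple, with positive derivatives in $z$.
- For nonreal $z$, all eigenvalues are nonreal.
- As $z\to\infty$, one eigenvalue tends to infinity and the others tend to the $c_j$.

### B. Stabile LODEs and Their Exponents

Because $F(x)\to1$, the notion introduced in [1] takes the following form.

**Definition 1.** A LODE satisfied by $F$ is *stabile* for $F$ if all its solutions are bounded as $x\to+\infty$.

For a nonzero operator $L=\sum\beta_{ij}x^j\partial_x^i$ of degree $d$ in $x$, put

$$\widehat L=\sum\beta_{ij}\,\partial_u^j\circ(-u)^i,\qquad \chi_L(u)=\sum_i\beta_{id}(-u)^i.\tag{4}$$

Thus $\chi_L$ is the leading coefficient of $\widehat L$, and every operator in $u$ is of the form $\widehat L$. We say that $L$ has *exponential type* if $\deg\chi_L$ equals the order of $L$.

**Definition 2.** The set $\mathcal E(h)$ of *exponents* of a function $h$ is the set of roots of $\chi_L$, for $L$ a minimal operator of $h$.

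**Lemma 1** (classical).

1. We have $u\in\mathcal E(h)$ if and only if $\chi_L(u)=0$ for every nonzero $L$ with $Lh=0$. If one such $L$ has exponential type, so does a minimal operator.
2. Each root $u$ of $\chi_L$ gives a solution of $Ly=0$ with growth rate $-\operatorname{Re}u$.
3. If $L$ has exponential type, every nonzero solution has one of these growth rates, and its derivatives have no larger rate.

*Proof.* We have $\chi_{L'L''}=\chi_{L'}\chi_{L''}$, and $\deg\chi_L$ never exceeds the order of $L$. Every annihilator of $h$, multiplied by a suitable polynomial, is a left multiple of a minimal operator. This proves 1).

By the Hukuhara–Turrittin theory [11, Chs. 3, 7], the companion system of $L$ has a fundamental matrix $\mathbf T(x)\operatorname{diag}(e^{q_i(x)})$ on a half-line. Here $\mathbf T^{\pm1}$ grow at most polynomially, and the $q_i$ are polynomials in a fractional power of $x$. By the Newton polygon, the $q_i$ of degree at most one are $-ux+o(x)$, with $u$ running through the roots of $\chi_L$ with multiplicity. The corresponding solutions have modulus $e^{-x\operatorname{Re}u+o(x)}$, which proves 2).

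For exponential type, all $q_i$ have this form. The vector of derivatives of a linear combination $y$ then has the largest growth rate among the terms present. The monic form of $L$ has bounded coefficients, so this vector is $O(\max_{[x,x+1]}|y|)$. Hence $y$ has the same growth rate, which proves 3). ∎

## III. Density of the Largest Eigenvalue as a Sum of Residues

We begin with the central case. Let $K=0$, let $\mathbf R^{-1}$ have distinct eigenvalues $\lambda_1,\dots,\lambda_n$, and put $s=\min(m,n)$. The nonzero eigenvalues $\phi_j$ of $\mathbf X^{\sf H}\mathbf X$ have joint density proportional to [12]

$$\det\big[\phi_j^{\,m-i}\big]_{i,j=1}^{s}\;\det\big[e^{-\lambda_i\phi_1},\dots,e^{-\lambda_i\phi_s},1,\lambda_i,\dots,\lambda_i^{n-s-1}\big]_{i=1}^n .$$

Integration over $[0,x]^s$ by Andréief's identity gives the known CDF

$$F_0(x;\boldsymbol\lambda)=\frac{\det\big[\lambda_i^{j-1}\{1-e^{-\lambda_ix}E_{m-j}(\lambda_ix)\}\big]_{i,j=1}^n}{\det\big[\lambda_i^{j-1}\big]_{i,j=1}^n},\tag{5}$$

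where $E_l(y)=\sum_{i=0}^l y^i/i!$, and $E_l=0$ for $l<0$. Expanding the determinant row by row defines polynomials $Q_I$ in $x$ through

$$\frac{\partial_xF_0(x;\boldsymbol\lambda)}{(\lambda_1\cdots\lambda_n)^m}=\sum_{I\ne\emptyset}Q_I(x;\boldsymbol\lambda)\,e^{-x\lambda_I},\qquad Q_I=\sum_jQ_{I,j}(\boldsymbol\lambda)\,x^j.\tag{6}$$

**Remark 1.** By (5), $F_0-1$ is a sum of polynomials times decaying exponentials. So for $K=0$ there is a stabile LODE with constant coefficients.

We return to (A). From now on, $\lambda_i(z)$ is the eigenvalue of $\mathbf A_z$ with $\lambda_i(0)=a_i$. Since $\lambda_I'(0)=p_I>0$, the function $u=\lambda_I(z)$ has a local inverse $z=z_I(u)$ near $u=a_I$. This inverse is algebraic. Index sets $I$ will range over $1\le|I|\le m$.

**Lemma 2.** Let $\gamma=K\|\mathbf r\|^2\|\mathbf A\mathbf b\|^2$. There is a constant $C\ne0$ such that

$$f(x)=\sum_I\operatorname*{Res}_{u=a_I}e^{-xu}\Psi_I(u),\tag{7}$$

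$$\Psi_I(u)=C\sum_j\partial_u^j\Big[z^{m-2}\,Q_{I,j}(\boldsymbol\lambda(z))\,\frac{dz}{du}\,e^{-\gamma/z}\Big],\qquad z=z_I(u).\tag{8}$$

Moreover, $\Psi_I=\alpha_Ie^{-\gamma/z_I}$, where $\alpha_I$ is algebraic, meromorphic at $a_I$, and not identically zero.

*Proof.* See Appendix A. ∎

## IV. Criterion for a Stabile LODE with Polynomial Coefficients

Formula (7) uses the pencil only near $z=0$. A LODE for $f$, however, is constrained by the pencil over the whole complex plane.

Call a group of eigenvalues of $\mathbf A_{z_0}$, counted with multiplicity, *separated* if none of them equals an eigenvalue outside the group. The sum $\mu(z)$ of such a group is holomorphic near $z_0$.

**Definition 3.** Let $\mathcal B$ be the set of values $\mu(z_0)$, taken over all $z_0\in\mathbb C$ and all separated groups of $1$ to $m$ eigenvalues with $\mu'(z_0)=0$. Put

$$\nu=\max_{u\in\mathcal B}(-\operatorname{Re}u),\tag{9}$$

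with $\nu=-\infty$ if $\mathcal B$ is empty.

Each $\mu$ is a continuation of a nonconstant algebraic function $\lambda_I$, so $\mathcal B$ is finite. It does not depend on $K$ or $\mathbf r$. Upper bounds on growth will use one more condition:

**(G)** For each $z\in\mathbb C$, the matrix $\mathbf A_z$ has at most one multiple eigenvalue, and its multiplicity is at most three.

**Remark 2.** Condition (G) is automatic for $n\le3$. For every $n$, it holds for almost all $(\mathbf R,\mathbf b)$. Indeed, a general rational function of degree $n$ has $2n-2$ distinct critical values, and a Möbius change of $z$ brings it to the form (3) with complex parameters. So (G) can fail only on a proper algebraic subset of those parameters.

**Theorem 1.** Under (A), $F$ satisfies a LODE with polynomial coefficients, and $\mathcal B\subset\mathcal E(f)$. If (G) also holds, then $\mathcal E(f)\subset\mathcal B\cup(0,\infty)$. Consequently:

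1. If $\nu>0$, every LODE with polynomial coefficients satisfied by $F$ has a solution with growth rate $\nu$, so none is stabile. Under (G), $\nu$ is the largest growth rate for the minimal LODE.
2. If $\nu<0$ and (G) holds, the minimal LODE is stabile for $F$. Each of its solutions converges exponentially fast to a constant.

*Proof.* See Appendix B. The main step shows that $Lf=0$ forces $\widehat L$ to annihilate each $\Psi_I$ separately. ∎

## V. Gauge Transformations and Nonlinear Equations

The systems and gauge matrices in [1] contain square roots and exponentials, so Theorem 1 does not cover them. The following class does.

**Definition 4.** A *Liouvillian field* is a field of functions meromorphic on a half-line $[x_0,\infty)$, $x_0>0$, obtained from $\mathbb C(x)$ in finitely many steps. Each step adjoins an algebraic element, an integral, or the exponential of an integral.

**Theorem 2.** Assume (A) and $\nu>0$. For any $x_0>0$, $\varepsilon>0$, and integer $N\ge0$, there is a real-analytic function $\widetilde F:(0,\infty)\to\mathbb R$ such that:

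1. $|\widetilde F^{(j)}(x_0)-F^{(j)}(x_0)|<\varepsilon$ for $0\le j\le N$;
2. $\operatorname{gr}(\widetilde F)\ge\nu$;
3. every polynomial equation in $y,y',y'',\dots$ that has coefficients in a Liouvillian field and is satisfied by $F$ is also satisfied by $\widetilde F$.

*Proof.* See Appendix C. ∎

In [1], auxiliary functions are integrated first, and the CDF is then formed as a determinant. The next theorem covers all schemes of this kind.

**Theorem 3.** Assume (A) and $\nu>0$. Suppose that $F=T(\mathbf y)$, where $T$ is a polynomial and $\mathbf y$ solves

$$\mathbf y'=\mathbf P(x)\,\mathbf y.\tag{10}$$

Let the entries of $\mathbf P$ and the coefficients of $T$ lie in a Liouvillian field and be analytic on $[x_0,\infty)$. Then $\operatorname{gr}(T(\widetilde{\mathbf y}))\ge\nu$ for every solution $\widetilde{\mathbf y}$ of (10) whose initial value lies outside a proper algebraic subset.

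*Proof.* The functions $T(\widetilde{\mathbf y})$ span a finite-dimensional space $\mathcal U$. It is invariant under the differential Galois group of (10) over the given field. Hence $\mathcal U$ is the full solution space of a LODE over that field.

Since $F\in\mathcal U$, Theorem 2 gives $\widetilde F\in\mathcal U$. The elements with growth rate less than $\nu$ therefore form a proper subspace of $\mathcal U$. The map $\widetilde{\mathbf y}(x_0)\mapsto T(\widetilde{\mathbf y})$ is polynomial and its image spans $\mathcal U$. So the preimage of that subspace is a proper algebraic subset. ∎

**Remark 3.** Liouvillian gauge transformations preserve the hypotheses of Theorem 3, as does passing to a subsystem from which $F$ is still recovered polynomially. With such gauge matrices, therefore, [1, Th. 7] cannot guarantee HGM accuracy in general. Some restriction on the coefficients is necessary: $y'=(f/F)y$ is stabile, but it presupposes $F$.

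## VI. Examples

### A. Three Transmit Antennas

**Theorem 4.** Assume (A), $n=3$, and $m\ge2$. Then

$$\mathcal B=\Big\{c_1+c_2-\frac{(\sqrt{\eta_1}\pm \mathrm i\sqrt{\eta_2})^2}{c_2-c_1}\Big\},\qquad 
\nu=\frac{\|\mathbf A\mathbf e_1\|^2-\|\mathbf A\mathbf e_2\|^2}{c_2-c_1}.\tag{11}$$

Thus the minimal LODE is stabile if $\|\mathbf A\mathbf e_1\|<\|\mathbf A\mathbf e_2\|$. No LODE with Liouvillian coefficients is stabile if $\|\mathbf A\mathbf e_1\|>\|\mathbf A\mathbf e_2\|$.

*Proof.* A simple eigenvalue has no critical point, because $Z(\lambda(z))=z$. The sum of all three eigenvalues has derivative $1$. So only pairs contribute to $\mathcal B$.

If $\lambda$ is the remaining eigenvalue, then by (3) the pair has sum

$$M(\lambda)=\operatorname{tr}\mathbf A+Z(\lambda)-\lambda=c_1+c_2-\frac{\eta_1}{\lambda-c_1}-\frac{\eta_2}{\lambda-c_2}.$$

The equation $M'=0$ reads $\lambda-c_2=\pm\mathrm i\sqrt{\eta_2/\eta_1}\,(\lambda-c_1)$. At its two solutions $Z'=1+M'=1$, so the pair is separated and $\mu'=M'/Z'=0$. Substitution gives $\mathcal B$, and $\|\mathbf A\mathbf e_j\|^2=c_j^2+\eta_j$ gives $\nu$. Theorems 1 and 2 give the rest. ∎

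### B. A Uniform Linear Array

Take $n=3$, $m\ge2$, the correlation $[\mathbf R]_{ij}=\rho^{(i-j)^2}$ with $0<\rho<1$, and the steering vector $\mathbf b=(e^{-\mathrm i\theta},1,e^{\mathrm i\theta})^{\sf T}$. Put

$$\delta=1-\rho,\qquad\tau=1+\rho+\rho^2+\rho^3,\qquad D=\tau^2-4\tau+6.$$

Then $\mathbf R(1,0,-1)^{\sf T}=\delta\tau\,(1,0,-1)^{\sf T}$ and $\mathbf R(1,-2,1)^{\sf T}=\delta\,(2-\tau,-2,2-\tau)^{\sf T}$.

We first check (A). On symmetric vectors, $\mathbf R$ has two distinct eigenvalues, and its characteristic polynomial there takes the value $2\rho^8-2\rho^2\ne0$ at $\delta\tau$. Since $(1,-2,1)^{\sf T}$ is not an eigenvector, no symmetric eigenvector is orthogonal to $(1,1,1)^{\sf T}$. Hence (A) holds for $K>0$ and small $\theta\ne0$.

At $\theta=0$, the two image vectors above span $\mathbf g^\perp=\mathbf R\,\mathbf b^\perp$. By symmetry they diagonalize the compression. Their pairs $(c_j,\|\mathbf A\mathbf e_j\|^2)$ are

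$$\Big(\frac1{\delta\tau},\frac1{\delta^2\tau^2}\Big)\quad\text{and}\quad\Big(\frac{4-\tau}{\delta D},\frac3{\delta^2D}\Big).$$

For $\tau\ne3$ the two values of $c_j$ differ, and (11) gives

$$\lim_{\theta\to0}\nu=\frac{\tau+3}{(\tau-3)(1-\rho^4)}.\tag{12}$$

The sign changes at $\tau=3$, i.e., at $\rho\approx0.81$. For sufficiently small $\theta\neq0$, the minimal LODE is stabile below this correlation, and Theorems 2 and 3 apply above it. For $\rho=0.9$ the limit is about $42.65$. At this asymptotic rate, an error gains a factor $10^{16}$ each time $x$ increases by about $0.86$.

### C. Larger Arrays

**Theorem 5.** Let $n\ge3$, $m\ge2$, $K>0$, and let $\mathbf R$ have distinct eigenvalues. For every $N>0$, there is a nonempty open set of vectors $\mathbf b$ for which (A) holds and $\nu>N$.

*Proof.* See Appendix D-A. ∎

### D. Two Antennas at Each End

For $n=2$, the set $\mathcal B$ is empty, so under (A) the minimal LODE is stabile. Nonseparable correlation changes this, even without a line of sight.

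**Theorem 6.** Let $\mathbf X$ be a zero-mean, circularly-symmetric Gaussian $2\times2$ matrix whose vectorization has covariance

$$\boldsymbol\Sigma_t=\begin{pmatrix}3/2&0&0&t\\0&1&t&0\\0&t&1&0\\t&0&0&1/2\end{pmatrix}.$$

If $t\in(-1/16,0)$ is transcendental, no LODE with polynomial coefficients is stabile for the CDF of $\|\mathbf X\|^2$.

*Proof.* See Appendix D-B. ∎

Transposition does not change $\|\mathbf X\|$. Hence, by Theorems 5 and 6, every size with $\min(m,n)\ge2$ admits a nondegenerate Gaussian channel whose CDF has no stabile LODE with polynomial coefficients.

## VII. Summary and Conclusions

For a rank-1 mean with transmit correlation, under (A) and (G), the sign of $\nu$ decides whether the MRC outage probability has a stabile LODE, provided $\nu\ne0$. The answer is the same for polynomial and for Liouvillian coefficients. The obstruction is absent at $K=0$, yet its growth rate is the same for all $K>0$.

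We have not decided the boundary case $\nu=0$, nor treated correlated channels with a mean of higher rank. The negative results concern forward integration from inexact initial values. They do not exclude increased precision or the projection and boundary-value methods of [5].

## Appendix A: Proof of Lemma 2

### A. Properties of the Coefficients in (6)

The coefficient of $e^{-x\lambda_I}$ in the numerator of (5) is a determinant. It is alternating in the $\lambda_i$ with $i\in I$, and separately in those with $i\notin I$. Therefore

$$Q_{I,j}=\frac{\text{a polynomial symmetric in each of the two groups}}{(\lambda_1\cdots\lambda_n)^m\prod_{i\in I,\;l\notin I}(\lambda_i-\lambda_l)}.\tag{13}$$

Let $k=|I|$. Up to sign, the rows indexed by $I$ have entries

$$\sum_{p=0}^{m-1}\lambda_i^p\,\frac{x^{p-j+1}}{(p-j+1)!},$$

where terms with $p<j-1$ are zero. These rows have rank at most $m$, so $Q_I=0$ for $k>m$.

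For $k\le m$, expand along these rows and apply the Cauchy–Binet formula. The highest possible power of $x$ is $k(m-k)$. It arises only from the columns $j\le k$ and the powers $m-k\le p<m$. Up to sign, its coefficient is

$$\det[\lambda_i^p]_{i\in I,\,p}\;\det\Big[\frac1{(p-j+1)!}\Big]_{p,\,j\le k}\;\det[\lambda_i^{j-1}]_{i\notin I,\,j>k}.$$

For distinct positive $\lambda_i$, each factor is a nonzero multiple of a Vandermonde determinant. Differentiation in $x$ multiplies this leading coefficient by $-\lambda_I$. So $Q_I$ has degree $k(m-k)$, and its leading coefficient is nonzero at $(a_1,\dots,a_n)$.

### B. The Residue Formula

Up to a constant, the density of (1) is

$$\exp\big(-\operatorname{tr}\mathbf X\mathbf A\mathbf X^{\sf H}+2\sqrt K\operatorname{Re}\,\mathbf r^{\sf H}\mathbf X\mathbf A\mathbf b\big).$$

The first term and the set $\{\|\mathbf X\|^2\le x\}$ are invariant under left multiplication by unitary matrices. Averaging over these replaces the exponential of the second term by ${}_0F_1(;m;\gamma\|\mathbf X\mathbf g\|^2)$. Comparing power series gives

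$${}_0F_1(;m;\gamma y)=\frac{(m-1)!}{(-\gamma)^{m-1}}\operatorname*{Res}_{z=0}z^{m-2}e^{-\gamma/z-zy}.$$

Hence, for some $C\ne0$,

$$f(x)=C\operatorname*{Res}_{z=0}z^{m-2}e^{-\gamma/z}\,\Phi(x,z),\qquad
\Phi(x,z)=\partial_x\int_{\|\mathbf X\|^2\le x}e^{-\operatorname{tr}\mathbf X\mathbf A_z\mathbf X^{\sf H}}\frac{d\mathbf X}{\pi^{mn}}.\tag{14}$$

The function $\Phi$ is entire in $z$. It equals (6) at $\boldsymbol\lambda=\boldsymbol\lambda(z)$ for small real $z$, and therefore along every analytic continuation.

In the term indexed by $I$, substitute $u=\lambda_I(z)$, write $x^je^{-xu}=(-\partial_u)^je^{-xu}$, and integrate by parts. This gives (7) and (8).

Finally, divide (8) by $e^{-\gamma/z_I}$. The $j$th term is algebraic and has order at least $m-2-2j$ at $a_I$. Equality holds for the largest index, $j=k(m-k)$. Thus $\alpha_I\not\equiv0$. ∎

## Appendix B: Proof of Theorem 1

### A. Independence of the Exponential Factors

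**Lemma 3.** If $I\ne J$, then $\lambda_I\not\equiv\lambda_J$. Moreover, let $z$ range over distinct continuations of the functions $z_I$ to a common disc. Then the functions $e^{-\gamma/z}$ are linearly independent over the algebraic functions.

*Proof.* We may assume that there is $i\in I\setminus J$. The eigenvalues are the branches of $Z^{-1}$, which are permuted transitively by continuation. So along some path, $\lambda_i$ becomes the only branch that is unbounded at $z=\infty$. Then $\lambda_I$ is unbounded and $\lambda_J$ is bounded.

For the second claim, every branch satisfies $|u|\le n(\|\mathbf A\|+|z(u)|)$. Thus $1/z(u)\to0$ as $u\to\infty$, so two distinct branches of $1/z$ cannot differ by a constant. Exponentials of algebraic functions with pairwise nonconstant differences are linearly independent over the algebraic functions. Indeed, differentiating a shortest relation would make the exponential of a nonconstant algebraic function algebraic, which is impossible. ∎

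### B. Annihilators of Residue Sums

Consider any function

$$h(x)=\sum_I\operatorname*{Res}_{u=a_I}e^{-xu}\psi_I(u),\qquad \psi_I=\omega_I\,e^{-\gamma/z_I},\tag{15}$$

where the $\omega_I$ are algebraic, meromorphic at $a_I$, and not all zero. By integration by parts, $Lh$ is given by the same formula with $\widehat L\psi_I$ in place of $\psi_I$. Each $\widehat L\psi_I$ is again such an algebraic factor times $e^{-\gamma/z_I}$.

**Lemma 4.**

1. $h\ne0$. Hence $Lh=0$ if and only if $\widehat L\psi_I=0$ for all $I$.
2. $h$ has an annihilator of exponential type whose only possible finite singularity is a regular singular point at $x=0$.
3. If all continuations of all $\psi_I$ are holomorphic at $u_1$, then $u_1\notin\mathcal E(h)$.
4. If $\omega_I\not\equiv0$ and some continuation of $z_I$ is branched at $u_1$, then $u_1\in\mathcal E(h)$.

*Proof.* 1) Suppose that $h=0$. The sum of the principal parts of the $\psi_I$ is holomorphic away from the points $a_I$ and vanishes at infinity. Up to sign, its Laurent coefficients at infinity are the derivatives of $h$ at $0$. So this sum is zero, and $\sum_{a_I=a}\psi_I$ is holomorphic at $a$ for each $a$.

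Choose $a$ for which this sum has a nonzero term, and let $p$ be the largest $p_I$ among its nonzero terms. The function $1/z_I-p_I/(u-a)$ is holomorphic at $a$. So the terms with $p_I=p$ add up to $e^{-\gamma p/(u-a)}$ times a meromorphic function, which is nonzero by Lemma 3. As $u$ increases to $a$, this sum is unbounded and dominates the other terms, a contradiction.

2) Let $\mathcal W$ be the span of all continuations of all $\psi_I$. It has a finite basis of functions $\omega e^{-\gamma/z}$. Form the monic operator with solution space $\mathcal W$ from Wronskians. The exponential factors cancel, so its coefficients are algebraic. They are also single-valued, hence rational.

Since $e^{-\gamma/z}\to1$ as $u\to\infty$, this operator is regular singular at infinity. Clear denominators to obtain $\widehat L$ as in (4), of order $d$ and with $\deg\chi_L=r$. Fuchs's condition at infinity states that $\beta_{ij}\ne0$ implies $i-j\le r-d$.

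As $j\le d$, the operator $L$ has order $r$ and leading coefficient $\beta_{rd}x^d$. The same inequality is Fuchs's condition for $L$ at $x=0$. By 1), $Lh=0$.

3) We remove an apparent singularity in the usual way. The vanishing orders at $u_1$ of the nonzero elements of $\mathcal W$ form a finite set of nonnegative integers. For each missing nonnegative integer $j$ below the largest order, add $(u-u_1)^j$ to $\mathcal W$.

The enlarged space again defines a monic operator with rational coefficients, and its Wronskian is nonzero at $u_1$. Multiplying by the least common denominator gives $\widehat L$ with $\chi_L(u_1)\ne0$ and $Lh=0$. Now apply Lemma 1.

4) Suppose that $Lh=0$ and $\chi_L(u_1)\ne0$. By 1), the continuation of $\psi_I$ solves an equation with an ordinary point at $u_1$. It is therefore unchanged by a small loop around $u_1$. This gives $\omega e^{-\gamma/z}=\widetilde\omega e^{-\gamma/\widetilde z}$ with $\omega\not\equiv0$ and $z\not\equiv\widetilde z$, contrary to Lemma 3. ∎

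By Lemma 2, the density $f$ has the form (15), with every $\omega_I\not\equiv0$. So $f$ and $F$ satisfy LODEs of exponential type. At a point of $\mathcal B$, the local inverse of $\mu$ is a branched continuation of some $z_I$. Thus $\mathcal B\subset\mathcal E(f)$.

### C. No Other Exponents off the Positive Axis

Assume (G), and let $u_1\notin\mathcal B\cup(0,\infty)$. Continue $\Psi_I$ towards $u_1$, together with $z$ and the eigenvalues. By Lemma 4, it suffices to show that each bracket in (8) is holomorphic at $u_1$.

Let $z_1$ be the limit of $z$ on the Riemann sphere. If $z_1=0$ or $z_1=\infty$, then $u_1$ is a sum of some $a_i$ or of some $c_j$. Such a sum is positive, which is excluded. So $z_1$ is finite and nonzero. There are three cases.

*Case 1: the group $I$ is separated at $z_1$, and $\det\mathbf A_{z_1}\ne0$.* Since $u_1\notin\mathcal B$, we have $\lambda_I'(z_1)\ne0$, so $z$ is holomorphic in $u$. By (13), each $Q_{I,j}$ is holomorphic in $z$.

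*Case 2: $\det\mathbf A_{z_1}=0$.* Then $z_1=Z(0)$ is real and the eigenvalues are simple. All but the zero eigenvalue are positive, because $\mathbf A_{z_1}$ is positive definite on $\mathbf g^\perp$. As $u_1$ is not positive, the group $I$ consists of the zero eigenvalue alone. So $z=Z(u)$ is holomorphic.

The sum (6) equals $\Phi(x,z)$ and has no pole at $z_1$. Each polar Laurent coefficient of its term indexed by $J$ is a polynomial in $x$ times $e^{-x\lambda_J(z_1)}$. Only $J=I$ has $\lambda_J(z_1)=0$, so a pole in this term could not cancel. Hence each $Q_{I,j}$ is holomorphic at $z_1$.

*Case 3: the group $I$ is not separated at $z_1$.* Then $z_1$ is nonreal, so $\det\mathbf A_{z_1}\ne0$. By (G), there is just one multiple eigenvalue $\lambda_*$, of multiplicity $\ell\in\{2,3\}$.

Put $z=z_1+w^\ell$. By (3), the colliding eigenvalues are $\lambda_*+\xi\,e^{2\pi\mathrm ij/\ell}w+O(w^2)$, $0\le j<\ell$, with $\xi\ne0$. The others are holomorphic in $z$. The group $I$ contains $1$ or $\ell-1$ of the colliding eigenvalues. Hence $du/dw\ne0$ at $w=0$, and $w$ is holomorphic in $u$.

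By (13), $Q_{I,j}$ has a pole of order at most $\ell-1$ in $w$. It is cancelled by the zero of $dz/du$, which has order $\ell-1$.

This proves $\mathcal E(f)\subset\mathcal B\cup(0,\infty)$.

### D. From the Density to the CDF

Let $LF=0$, where $L$ has degree $d$ in $x$. Then $\partial_x^{d+1}L$ annihilates constants, so it equals $L'\partial_x$ for some $L'$. We have $L'f=0$ and $\chi_{L'}=(-u)^d\chi_L$. Hence every nonzero point of $\mathcal B$ is a root of $\chi_L$. If $\nu>0$, Lemma 1 gives a solution with growth rate $\nu$.

Conversely, if $y$ solves the minimal LODE of $F$, then $y'$ solves that of $f$. Under (G), Lemma 1 gives $\operatorname{gr}(y')\le\nu$ when $\nu>0$, and $\operatorname{gr}(y')<0$ when $\nu<0$. Integration completes the proof. ∎

## Appendix C: Proof of Theorem 2

### A. A Group That Survives All Liouvillian Extensions

Let $V$ be the solution space of the minimal LODE of $F$. By Lemma 4, its elements are analytic on $(0,\infty)$. Let $\Gamma\subset GL(V)$ be its differential Galois group over $\mathbb C(x)$. By minimality, the orbit $\Gamma F$ spans $V$.

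Let $S$ be the last term of the derived series of the identity component of $\Gamma$. It is connected, equal to its commutator subgroup, and normal in $\Gamma$.

Each step in Definition 4 replaces the Galois group by a closed subgroup that either has finite index or is normal with commutative quotient [11, Sec. 1.5]. In both cases the subgroup still contains $S$. So $S$ lies in the Galois group over every Liouvillian field. Consequently, $\sigma F$ has property 3) of Theorem 2 for every $\sigma\in S$.

### B. An Irreducible LODE That Retains the Growing Solution

Choose $u_0\in\mathcal B$ with $\operatorname{Re}u_0=-\nu$, and choose $I$ so that a continuation of $z_I$ is branched at $u_0$. Let $\mathcal C$ be the set of those $J$ for which $z_J$ is a continuation of $z_I$.

As in Lemma 4, construct $\widehat L_1$ whose solution space is spanned by the continuations of the $\Psi_J$ with $J\notin\mathcal C$. Take $L_1=1$ if there are none. By Lemma 3, $\widehat L_1\Psi_I\ne0$. So $L_1f$ is nonzero and has the form (15), with only indices in $\mathcal C$.

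Among the nonzero functions $h=L_2L_1f$, choose one whose minimal operator has least order. This operator is irreducible over $\mathbb C(x)$. Otherwise, applying a proper right factor to $h$ and clearing denominators would lower the order.

Some index $J\in\mathcal C$ still occurs in $h$, so $u_0\in\mathcal E(h)$ by Lemma 4. The solution space of the minimal operator of $h$ is $W=L_2L_1\partial_xV$, an irreducible $\Gamma$-module.

### C. Growth Along the Orbit

Since $W$ is irreducible, the image $\overline\Gamma$ of $\Gamma$ in $GL(W)$ is reductive. The commutator subgroup of its identity component is semisimple, hence equal to the image of $S$. This subgroup contains every unipotent element of $\overline\Gamma$.

Identify the formal solutions at $x=\infty$ with $W$ by multisummation in a nonsingular direction close to the positive real axis [11, Ch. 7]. This gives $W=\bigoplus_qW_q$, indexed by the exponential parts $q=-ux+o(x)$.

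Ramis's theorem [11, Th. 8.10] states that three kinds of elements generate the Galois group over the germs meromorphic at infinity, as an algebraic group:

- the exponential torus, which acts by scalars on each $W_q$;
- the formal monodromy, which permutes the $W_q$ without changing the linear term of $q$;
- the Stokes operators, which are unipotent.

This local Galois group is a subgroup of $\overline\Gamma$.

Let $W_<=\{y\in W:\operatorname{gr}(y)<\nu\}$. By the proof of Lemma 1, it is the sum of the $W_q$ with $-\operatorname{Re}u<\nu$. It is therefore invariant under the torus and the formal monodromy. It is a proper subspace, because $u_0\in\mathcal E(h)$. Put

$$U=\bigcap_{\sigma\in S}\sigma W_<.$$

Since $S$ is normal, $U$ is also invariant under the torus and the formal monodromy. It is invariant under $S$, hence under the Stokes operators. By Ramis's theorem, the monic LODE with solution space $U$ has coefficients meromorphic at infinity.

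By part 2) of Lemma 4, these coefficients continue meromorphically along all paths in $\mathbb C\setminus\{0\}$. They are single-valued there, because they are so near infinity. They are meromorphic at $0$ by Fuchs's theorem, since the solutions have moderate growth there. So the coefficients are rational. Irreducibility and $U\ne W$ now give $U=0$.

Thus $\sigma h\notin W_<$ for some $\sigma\in S$. Since $\sigma h=L_2L_1\partial_x(\sigma F)$, part 3) of Lemma 1 gives $\operatorname{gr}(\sigma F)\ge\nu$. The elements of $V$ with growth rate less than $\nu$ form a linear subspace. Hence $\{\sigma\in S:\operatorname{gr}(\sigma F)<\nu\}$ is a proper Zariski-closed subset of $S$.

Finally, $F$ is real, so complex conjugation preserves $V$ and normalizes $\Gamma$ and $S$. Thus $S$ is a connected algebraic group defined over $\mathbb R$, and every neighborhood of the identity in $S(\mathbb R)$ is Zariski dense in $S$. We can therefore choose a real $\sigma$, arbitrarily close to the identity, with $\operatorname{gr}(\sigma F)\ge\nu$. Then $\widetilde F=\sigma F$ has all three properties. ∎

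## Appendix D: Proofs Required in Section VI

### A. Proof of Theorem 5

Since $\mathbf b$ is proportional to $\mathbf R\mathbf g$, we may choose $\mathbf g$ freely.

First let $n=3$, and consider the limiting case $p_2=0$. The compression has the eigenvector $\mathbf v_2$, with eigenvalue $a_2$. Its other unit eigenvector $\mathbf e$ has eigenvalue $c=p_3a_1+p_1a_3$, and

$$\|\mathbf A\mathbf e\|^2=p_3a_1^2+p_1a_3^2=c^2+(c-a_1)(a_3-c).$$

For $c<a_2$, the expression for $\nu$ in (11) equals

$$\frac{(c-a_1)(a_3-c)}{a_2-c}-a_2-c.$$

This tends to $+\infty$ as $c$ increases to $a_2$. Fix $c<a_2$ so that it exceeds $N$. By continuity, $\nu>N$ for all nearby $\mathbf g$ with $p_2>0$.

For $n>3$, start from such a vector $\mathbf g_0$ in the span of $\mathbf v_1,\mathbf v_2,\mathbf v_3$. The critical point $z_0$ of the $3\times3$ block is nonreal, because for real $z$ its eigenvalues have positive derivatives. The eigenvalues of the block at $z_0$ are then nonreal, so they differ from $a_4,\dots,a_n$.

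The critical pair is therefore separated in the full pencil. Its sum is nonconstant and holomorphic near $z_0$, and depends continuously on $\mathbf g$. By Hurwitz's theorem, every $\mathbf g$ near $\mathbf g_0$ has a nearby critical point whose value has real part less than $-N$. Those $\mathbf g$ with all $p_i>0$ give the required open set. ∎

### B. Proof of Theorem 6

The matrix $\boldsymbol\Sigma_t$ is positive definite for $t^2<3/4$. Let $F_t$ and $f_t$ be the CDF and density of $\|\mathbf X\|^2$, and put

$$\kappa(t)=1+t+\frac1{16t}.$$

First let $1/4<t<\sqrt3/2$. For unit vectors $\mathbf v,\mathbf w$, maximize the variance of $\mathbf v^{\sf H}\mathbf X\mathbf w$ over the phases of their entries. With $y_1=|v_1|^2-|v_2|^2$ and $y_2=|w_1|^2-|w_2|^2$, the result is

$$1+\frac{y_1+y_2}4+t\sqrt{(1-y_1^2)(1-y_2^2)}\;\le\;1+\sum_{i=1}^2\Big[\frac{y_i}4+\frac t2(1-y_i^2)\Big]\;\le\;\kappa(t).$$

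Equality holds at $y_1=y_2=1/(4t)$. The tail estimate for Gaussian norms [13, Sec. 3.1] then gives $x^{-1}\log(1-F_t(x))\to-1/\kappa(t)$.

So $\mathcal M(u)=\int_0^\infty e^{ux}f_t(x)\,dx$ has abscissa of convergence $1/\kappa(t)$. Since $f_t\ge0$, this point is a singularity of $\mathcal M$ by Landau's theorem [14, Ch. II]. If $Lf_t=0$, integration by parts shows that $\widehat L\mathcal M$ is a polynomial. Hence

$$Lf_t=0\quad\Longrightarrow\quad\chi_L\big(1/\kappa(t)\big)=0.\tag{16}$$

We now transfer (16) to negative $t$. Let $\mathbf y$ be the vectorization of a matrix uniformly distributed on the spectral-norm unit ball. By scaling, for every admissible $t$, the function $F_t$ is a constant multiple of

$$x^4\sum_{j\ge0}\frac{(-x)^j}{j!}\,\mathbb E\big\{(\mathbf y^{\sf H}\boldsymbol\Sigma_t^{-1}\mathbf y)^j\big\}.$$

This uniform law is that of a $2\times2$ corner of a Haar unitary $4\times4$ matrix [15], whose mixed moments are rational [16]. So the coefficients of the series are fixed rational functions of $t$ over $\mathbb Q$.

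Let $t\in(-1/16,0)$ be transcendental. Some field automorphism of $\mathbb C$ sends it to a transcendental $t'\in(1/4,\sqrt3/2)$. Applied to coefficients, this automorphism sends annihilators of $f_t$ to annihilators of $f_{t'}$. Thus (16) for $t'$ implies (16) for $t$.

Here $\kappa(t)<0$. As in Appendix B-D, every LODE with polynomial coefficients satisfied by $F_t$ has a solution with growth rate $-1/\kappa(t)>0$. ∎
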